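# WHEN CAN A REGRESSION ESTIMATE BE SELECTED OPTIMALLY?

Claude

*Autonomous unpublished manuscript*

A geometric condition is shown to be necessary and sufficient for a family of linear regression estimates to admit, together with all its subfamilies, a data dependent choice with asymptotically minimal risk. For least squares estimates with small leverages, the heteroscedastic criterion of Burman and Chen is optimal under this same condition. Thus it succeeds on all subfamilies whenever any method does, even one that knows the error distribution.

*Key words and phrases.* Asymptotic optimality, model selection, heteroscedasticity, linear estimates, packing numbers.

**1. Introduction.** Consider observations $Y_i=m(x_i)+\varepsilon_i$, $i=1,\dots,n$, where the design points are given and the errors are independent, with possibly unequal variances. Most estimates of $m$ in common use are linear in the responses, and each requires a choice of knots, terms, bandwidth or neighbors. A data dependent choice is called asymptotically optimal if its error, divided by that of the best choice, tends to 1.

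Shibata (1981) and Li (1987) proved such results for criteria like that of Mallows (1973). Burman and Chen (1989) gave a criterion that needs no knowledge of the variances, and Andrews (1991) treated cross-validation with unequal variances. Later work includes Shao (1997), Birgé and Massart (2007), Arlot and Massart (2009) and Arlot and Bach (2009). These optimality results limit the number of candidates. Li (1986), Kneip (1994) and Bellec and Yang (2020) assume instead that the candidates are ordered. Some restriction is needed, since no rule is optimal for complete subset selection [Foster and George (1994)], and Bellec (2018) gives the worst case cost of a family of given size. To our knowledge, no condition on the family was known to be both necessary and sufficient. Ding, Tarokh and Yang (2018) and Chetverikov (2024) survey the subject.

We give such a condition. Call several estimates *rivals* if, in one small neighborhood of regression functions, each has clearly the least bias somewhere. Optimal selection from every subfamily is possible exactly when the number of rivals with at most $r$ degrees of freedom is $e^{o(r)}$. Necessity follows from a short testing argument. The main work is to show that there is no other obstruction, and that for least squares the classical criteria already suffice. We treat fixed designs and sub-Gaussian errors. The integrated loss and the weaker moment assumptions of Burman and Chen are not covered.

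Section 2 sets up the problem and states the characterization, and Section 3 applies it. Finite sample versions and the lemmas behind them appear in Section 4. Two examples in Section 5 mark the limits of the theory. Sections 6 and 7 contain the proofs.

**2. The problem and its answer.** Identify $m$ with the vector of its values, so that $Y=m+\varepsilon\in R^n$. A family of estimates $AY$ is a finite nonempty set $\mathcal A$ of $n\times n$ matrices. Its size is unrestricted, and its dependence on $n$ is suppressed. Throughout we assume the following, with $\bar\sigma$ and $K$ fixed.

(C1) The $\varepsilon_i$ are independent with mean zero and variances $\sigma_i^2\ge1$, and $E\exp(t\varepsilon_i)\le\exp(\bar\sigma^2t^2/2)$ for all real $t$.

(C2) Every $A\in\mathcal A$ has operator norm $\|A\|\le K$.

The value 1 in (C1) only fixes the units. Condition (C2) holds for least squares, and for any weights with bounded absolute row and column sums.

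*Notation.* We write $|\cdot|$ for the Euclidean norm, $B(\mu,\rho)$ for a closed ball, $\|\cdot\|_F$ for the Frobenius norm and $\Sigma$ for $\operatorname{diag}(\sigma_i^2)$. Put

$$b_A(m)=|m-Am|,\qquad d(A)=\|A\|_F^2,\qquad v(A)=\operatorname{tr}(A\Sigma A').$$

Then $d(A)\le v(A)\le\bar\sigma^2d(A)$. For a least squares estimate, $d(A)$ is the dimension of the model. Let $\mathcal A(r)=\{A\in\mathcal A:d(A)\le r\}$. The loss and the risk are

$$L(A)=|AY-m|^2,\qquad V(A)=EL(A)=b_A(m)^2+v(A).$$

Their minima over the family or subfamily under discussion are $L^*$ and $V^*$. Unless stated otherwise, $C$ denotes constants depending only on $\bar\sigma$ and $K$.

Fix a sequence $r_n\to\infty$, the smallest order of $V^*$ to be considered. By $\to_P$ we mean convergence in probability, uniformly over all $m$ with $V^*\ge cr_n$, for each fixed $c>0$. A rule $\hat A$ may be randomized, and may depend on $r_n$ and the error distribution but not on $m$. It is *risk optimal* or *loss optimal* according as

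$$V(\hat A)/V^*\to_P1\qquad\text{or}\qquad L(\hat A)/L^*\to_P1.$$

As in Burman and Chen (1989), it is *optimal* if both hold. We call $\mathcal A$ *selectable* if every subfamily, meaning every sequence of nonempty subsets, has a risk optimal rule.

DEFINITION. The estimates $A_1,\dots,A_M$ are *$\gamma$-rivals* if there are vectors $m_1,\dots,m_M$ such that

$$|m_i-m_j|\le1,\qquad b_{A_j}(m_j)\le1,\qquad b_{A_i}(m_j)\ge b_{A_j}(m_j)+\gamma\quad(i\ne j).\tag{2.1}$$

Let $M(r,\gamma)$ be the largest number of $\gamma$-rivals in $\mathcal A(r)$. Let $M_0(r,\gamma)$ be the largest number when $b_{A_j}(m_j)=0$ is also required. Both are taken to be at least 1.

Our condition is

$$\text{(R)}\qquad \sup_{r\ge r_n}r^{-1}\log M(r,\gamma)\to0\quad\text{for every }\gamma>0.$$

The same condition on $M_0$ is called $(\mathrm R_0)$. For least squares, $M_0$ counts points of a set of diameter at most 1 such that each lies in its own model and at distance at least $\gamma$ from the models of the others.

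THEOREM 2.1. *If* (R) *holds, then $\mathcal A$ is selectable, and the rules can be chosen so that also $L(\hat A)/V^*\to_P1$. Conversely, if the errors are normal and $\mathcal A$ is selectable, then* (R) *holds.*

The rule constructed for this theorem is elaborate and uses $\Sigma$. For least squares it can be replaced by the criterion of Mallows, or by that of Burman and Chen. Up to normalization these are, respectively,

$$U(A)=|Y-AY|^2+2\operatorname{tr}(A\Sigma),\qquad T(A)=\sum_i(Y-AY)_i^2\,(1+2A_{ii}).$$

Let $h=\max_{A\in\mathcal A}\max_iA_{ii}$ be the largest leverage.

THEOREM 2.2. *If $\mathcal A$ consists of orthogonal projections, the following are equivalent.*

(i) $(\mathrm R_0)$ *holds.*

(ii) (R) *holds.*

(iii) *$\mathcal A$ is selectable when the errors are standard normal.*

(iv) *For standard normal errors, the minimizer of $U$ is loss optimal on every subfamily.*

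(v) *For all errors satisfying* (C1), *and on every subfamily,*

$$\max_A\Big|\frac{L(A)}{V(A)}-1\Big|\to_P0,\qquad\max_A\Big|\frac{U(A)-|\varepsilon|^2}{V(A)}-1\Big|\to_P0.$$

*If $h\to0$, they are also equivalent to the following.*

(vi) *For all errors satisfying* (C1), *the minimizer of $T$ is optimal on every subfamily.*

When all the estimates have the same degrees of freedom, there is a characterization that does not mention subfamilies. For $\mathcal C\subset\mathcal A$ put $\beta_{\mathcal C}(u)=\min_{A\in\mathcal C}b_A(u)$. Say that $A\in\mathcal C$ *serves $u$ within $\gamma$* if $b_A(u)<\beta_{\mathcal C}(u)+\gamma$. Let $\tau(\mathcal C,\gamma)$ be the least $\tau$ with the following property: for every set $G$ of diameter at most 1 on which $\beta_{\mathcal C}\le1$, there is a random element of $\mathcal C$ that serves each $u\in G$ within $\gamma$ with probability at least $1/\tau$. For empty $\mathcal C$ put $\tau=1$.

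THEOREM 2.3. *Suppose that the errors are standard normal and $d(A)=r_n$ for all $A\in\mathcal A$. Then $\mathcal A$ has a risk optimal rule if and only if $\log\tau(\mathcal A,\gamma)=o(r_n)$ for every $\gamma>0$.*

REMARK 2.1. Counting and ordering assumptions pass to subfamilies. By Theorem 2.1, (R) is the weakest assumption with this property that guarantees a risk optimal rule. The reference to subfamilies cannot simply be deleted (Example 5.1). We do not characterize single families with unequal $d(A)$.

REMARK 2.2. Testing a method on subclasses is in the spirit of the nontrivial consistency of Vapnik (1998). The number $M$ is related to the local packing numbers of Le Cam (1973) and Birgé (1983), which govern rates of convergence. Unlike those, it charges nothing for the dimension of a single model. The pattern in (2.1) resembles the star number of Hanneke and Yang (2015).

**3. Applications.**

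3.1. *Counting and ordering.* Clearly $M(r,\gamma)\le\max\{1,\operatorname{card}\mathcal A(r)\}$. Hence (R) holds under summability conditions such as (A4) of Burman and Chen, which allow polynomially many candidates of complexity at most $r$.

Call a set of estimates a chain if its functions $b_A$ are totally ordered. Nested models and the ridge estimates for one penalty matrix are examples. A chain contains no two rivals. So (R) also holds if $\mathcal A(r)$ is a union of $e^{o(r)}$ chains, uniformly in $r\ge r_n$. Finally, $M$ is subadditive in the family. With normal errors, therefore, the union of two selectable families is selectable.

3.2. *Series with arbitrary additional terms.* Let $S_0\subset S_1$ be linear models of dimensions $k\to\infty$ and $k+q$, and take $r_n=k$. We keep the first $k$ terms and may add any linear combinations of the next $q$. Such a model can take about $q^2/4$ parameters to describe, but that number plays no role.

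THEOREM 3.1. *Every family of least squares estimates with models between $S_0$ and $S_1$ satisfies* (i)–(v) *of Theorem* 2.2 *if and only if $q=o(k)$.*

3.3. *Partitions with free breakpoints.* Divide the ordered design points into $N$ blocks of equal size $n/N\to\infty$. Group these into $k\to\infty$ cells of $\ell=N/k\ge2$ consecutive blocks. Consider the piecewise constant fits on all partitions obtained by adding at most $j\le k$ breakpoints at block boundaries. Take $r_n=k$, so that no $m$ is excluded.

THEOREM 3.2. *The minimizer of $T$ is optimal on every subfamily if*

$$j\log(eN/j)=o(k)\quad\text{in the case }j\ge2,\qquad\log\log N=o(k)\quad\text{in the case }j=1.$$

*Otherwise, for normal errors, some subfamily has no risk optimal rule.*

For $j=1$, counting the models would require $\log N=o(k)$.

**4. Finite sample results.**

4.1. *Two inequalities.* In this section $r_0\ge2$ and $0<\gamma\le\gamma_0$, where $\gamma_0\le1/32$ is a small constant depending only on $\bar\sigma$ and $K$. Put $\omega=\gamma^{1/5}$. No bound below involves $n$ or the size of the family.

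THEOREM 4.1. *Suppose that, for all $r\ge r_0$ and all intervals $I$,*

$$r\,\tau\big(\{A\in\mathcal A(r):v(A)\in I\},\gamma\big)\le e^{\gamma^2r}.\tag{4.1}$$

*There is a rule such that, for every $m$ with $V^*\ge r_0$, with probability at least $1-Ce^{-\gamma V^*/4}$,*

$$V(\hat A)\le(1+C\sqrt\gamma)V^*,\qquad|L(\hat A)-V(\hat A)|\le C\sqrt\gamma\,V^*.$$

THEOREM 4.2. *Suppose that $\mathcal A$ consists of orthogonal projections and*

$$2rM_0(r,\gamma)\le e^{\gamma^2r}\quad\text{for all }r\ge r_0.\tag{4.2}$$

*If $V^*\ge r_0$, then with probability at least $1-Ce^{-\gamma V^*}$, for all $P\in\mathcal A$,*

$$|L(P)-V(P)|+\big|U(P)-|\varepsilon|^2-V(P)\big|\le C\omega V(P),$$

$$|T(P)-U(P)|\le C(\omega+\sqrt h)V(P).$$

Either hypothesis implies, for $r\ge r_0$, that $\gamma^2r\ge\log r\ge\log2$ and hence $\gamma r\ge1$. In particular, constants and powers of $r$ and $1/\gamma$ can be absorbed into $e^{C\gamma^2r}$.

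4.2. *Technical results.* Let $\xi$ be standard normal in $R^n$. For a bounded set $G$ put $w(G)=E\sup_{g\in G}|\langle\xi,g\rangle|$ and $\operatorname{rad}G=\sup_{g\in G}|g|$. For any matrix $B$ and $x\ge1$, each of the following holds with probability at least $1-2e^{-x}$:

$$|\varepsilon'B\varepsilon-\operatorname{tr}(B\Sigma)|\le C(\|B\|_F\sqrt x+\|B\|x),\tag{4.3}$$

$$\sup_{g\in G}|\langle\varepsilon,g\rangle|\le C\big(w(G)+\sqrt x\operatorname{rad}G\big).\tag{4.4}$$

The first is the Hanson–Wright inequality [Rudelson and Vershynin (2013)]. The second is Talagrand's comparison inequality [Vershynin (2018), Sections 8.5 and 8.6]. We also use three standard Gaussian facts.

(G1) (Dudley) If $G$ is covered by $N(s)$ balls of radius $s$ for each $s>0$, then $w(G)\le C\int_0^{\operatorname{rad}G}\sqrt{\log 2N(s)}\,ds$.

(G2) (Sudakov) If $G$ contains $J$ points at mutual distances at least $s$, then $s\sqrt{\log J}\le Cw(G)$.

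(G3) If $Z_1,\dots,Z_J$ are 1-Lipschitz functions of $\xi$, then $\operatorname{Var}Z_j\le1$ and $E\max_j|Z_j-EZ_j|\le\sqrt{2\log2J}$.

LEMMA 4.3. *For fixed $A\in\mathcal A$ and $x\ge1$, with probability at least $1-8e^{-x}$,*

$$|L(A)-V(A)|+\big|U(A)-|\varepsilon|^2-V(A)\big|\le C\big(\sqrt{V(A)x}+x\big).$$

The next lemma says that when rivals are few, one estimate does well at many points.

LEMMA 4.4. *Let $A_1,\dots,A_J\in\mathcal A(r)$ and $u_1,\dots,u_J\in R^n$, repetitions allowed. Suppose that $|u_i-u_j|\le\rho$ and $b_{A_j}(u_j)\le\rho$, where $\rho>0$. Then for some $i$,*

$$b_{A_i}(u_j)<b_{A_j}(u_j)+\gamma\rho\tag{4.5}$$

*holds for at least $J/(2M(r,\gamma))$ values of $j$. If all $b_{A_j}(u_j)$ vanish, $M$ may be replaced here by $M_0$.*

*Moreover, $\tau(\mathcal C,\gamma)\le2M(r,\gamma)$ for every $\mathcal C\subset\mathcal A(r)$.*

LEMMA 4.5. *Let $\Omega\subset R^n$, $r\ge1$ and $\rho_0\ge0$. Suppose that for each $\rho>\rho_0$ and each finite subset of $\Omega$ of diameter at most $2\rho$, some $A$ with $d(A)\le r$ has $b_A\le\rho/8$ on a fraction at least $e^{-r}$ of the subset. Then for all $\mu$, all $t\ge1$ and all positive $\rho\ge\rho_0$, the set $\Omega\cap B(\mu,t\rho)$ is covered by $(2t)^{Cr}$ balls of radius $\rho$.*

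The last lemma describes the structure of a family of models with few rivals.

LEMMA 4.6. *Assume the hypotheses of Theorem* 4.2. *Let $r\ge r_0$, with $\mathcal A(r)$ nonempty.*

(i) *For every $\mu$, the set $G_\mu=\{\mu-P\mu:P\in\mathcal A(r)\}\cap B(0,1)$ has $w(G_\mu)\le C\omega^2\sqrt r$.*

(ii) *There are a set $\mathcal Q\subset\mathcal A(r)$ with at most $e^{C\gamma^2r}$ members and a map $P\mapsto Q_P\in\mathcal Q$ on $\mathcal A(r)$ such that*

$$\|P-Q_P\|_F\le C\gamma\sqrt r,\qquad E\max_{P\in\mathcal A(r)}|(P-Q_P)\xi|\le C\omega\sqrt r.$$

**5. Two examples.** Here the errors are standard normal and $r_n=d\to\infty$ through integers.

EXAMPLE 5.1. A single family can have an optimal rule although (R) fails. Take the zero estimate and $\lfloor e^{d/1000}\rfloor$ projections $P_j$ onto mutually orthogonal models of dimension $d$. These projections are $\frac12$-rivals, so (R) fails.

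With probability tending to 1, all $|P_j\varepsilon|$ lie between $0.9\sqrt d$ and $1.1\sqrt d$. On that event, every $P_j$ with $|P_jm|\le0.1\sqrt d$ has larger $U$, $L$ and $V$ than the zero estimate. At most $1+100V^*/d$ other projections remain, and they are determined by $m$. Lemma 4.3 with $x=\sqrt{V^*}$ shows that the minimizer of $U$ is optimal.

EXAMPLE 5.2. Outside least squares, (R) does not make $U$ optimal. Let $P_j$, $j\le e^d$, project onto disjoint sets of $d^3$ coordinates. Take the estimates $0$ and $A_j=P_j/d$. Each has $(1-1/d)|u|\le b_A(u)\le|u|$, so $M(r,\gamma)=1$ for large $d$.

Let $m$ be supported on one further coordinate, with $|m|^2=d$. Then $V(0)=d$, $V(A_j)=2d$ and

$$U(A_j)-U(0)=d-(2d^{-1}-d^{-2})(|P_j\varepsilon|^2-d^3).$$

By Cramér's moderate deviation theorem, the independent events $|P_j\varepsilon|^2\ge d^3+d^2$ have probability $e^{-d/4+o(d)}$. Hence, with probability tending to 1, $U$ selects an estimate with twice the minimal risk.

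**6. Proofs of the results in Sections 2 and 4.**

PROOF OF LEMMA 4.3. With $g=m-Am$ and $B=A+A'-A'A$,

$$\begin{aligned}L(A)-V(A)&=-2\langle\varepsilon,A'g\rangle+\varepsilon'A'A\varepsilon-v(A),\\U(A)-|\varepsilon|^2-V(A)&=2\langle\varepsilon,(I-A)'g\rangle-\varepsilon'B\varepsilon+\operatorname{tr}(B\Sigma).\end{aligned}\tag{6.1}$$

By (C2), the vectors $A'g$ and $(I-A)'g$ have length at most $C\sqrt{V(A)}$. The matrices $A'A$ and $B$ have Frobenius norm at most $C\sqrt{V(A)}$ and operator norm at most $C$. Apply (4.3) and (4.4). □

PROOF OF LEMMA 4.4. Write $M=M(r,\gamma)$. Join $i\ne j$ by an edge if (4.5) holds for $(i,j)$ or for $(j,i)$. An independent set in this graph gives $\gamma$-rivals, with $m_j=u_j/\rho$. It therefore has at most $M$ vertices, and by Turán's theorem there are at least $J(J/M-1)/2$ edges. Counting the diagonal as well, at least $J^2/(2M)$ ordered pairs satisfy (4.5). This proves the first assertion, and the same argument applies to $M_0$.

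Now let $G$ be as in the definition of $\tau$. Classify its points by the set of $A\in\mathcal C$ that serve them within $\gamma$. There are finitely many types. Apply the first assertion to a sequence of points $u_j\in G$, with $A_j$ attaining $\beta_{\mathcal C}(u_j)$. It shows that, for every distribution on the types with rational weights, some $A$ serves mass at least $1/(2M)$. By continuity this holds for all distributions. The minimax theorem gives the required random element. □

PROOF OF LEMMA 4.5. Let $\rho>\rho_0$, and take $J$ points of $\Omega\cap B(\mu,\rho)$ at mutual distances greater than $\rho/2$. For at least $Je^{-r}$ of them, $|u-Au|\le\rho/8$. The corresponding vectors $A(u-\mu)$ are more than $\rho/4$ apart. They lie in the image of $B(0,\rho)$ under $A$, which has $w\le\rho\sqrt r$. By (G2), $J\le e^{Cr}$.

Thus $\Omega\cap B(\mu,\rho)$ is covered by $e^{Cr}$ balls of radius $\rho/2$, for every $\mu$. Iterating $\lceil\log_2t\rceil$ times proves the lemma. □

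PROOF OF THEOREM 4.1. The rule draws a rough pilot estimate, draws short lists of estimates suited to the neighborhood of the pilot, and applies $U$ to the lists. The pilot is drawn from exponential weights [compare Leung and Barron (2006)] that are flat enough to make it nearly independent of $\varepsilon$. This way of transferring tail bounds is familiar from Dwork et al. (2015).

*The pilot.* Call $r_0,2r_0,4r_0,\dots$ the levels. Let $\lambda\le1/1024$ be positive; its value is chosen below. For each level put

$$\Omega_r=\{u:b_A(u)\le\sqrt r\text{ for some }A\in\mathcal A(r)\}.$$

Take a finite subset of $\Omega_r$ of diameter at most $2\rho$, where $\rho>16\sqrt r$. By (4.1), scaling and averaging, some $A\in\mathcal A(r)$ has $b_A<\sqrt r+2\gamma\rho\le\rho/8$ on a fraction at least $e^{-r}$ of it. So Lemma 4.5 applies with $\rho_0=16\sqrt r$.

Let $\mathcal N_r$ be a maximal subset of $\Omega_r$ with mutual distances greater than $\sqrt{r/\lambda}$. A ball of radius $t\sqrt{r/\lambda}$, $t\ge1$, contains at most $(4t)^{Cr}$ of its points. Hence, for every $y$,

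$$\sum_{\nu\in\mathcal N_r}e^{-\lambda|y-\nu|^2/2}\le\sum_{t=1}^\infty(4t)^{Cr}e^{-(t-1)^2r/2}\le e^{(a-1)r},\tag{6.2}$$

where $a$ is an absolute constant. We may therefore define a distribution on the pairs $(s,\nu)$, with $s$ a level and $\nu\in\mathcal N_s$, by

$$p_y(s,\nu)\propto\exp(-\lambda|y-\nu|^2-as).$$

The pilot is the component $\nu$ of one draw from $p_Y$.

Let $r_*$ be the smallest level with $r_*\ge V^*$. Then $r_*\le2V^*$ and $m\in\Omega_{r_*}$. So the normalizing sum of $p_m$ is at least $e^{-(a+1)r_*}$.

Let $P_0$ and $E_0$ refer to the experiment in which the pilot is drawn from $p_m$ instead, independently of $\varepsilon$. Since $\sum_re^{-r}\le1$ over the levels, (6.2) gives

$$E_0e^{\lambda|\nu-m|^2/2}\le e^{(a+1)r_*}.\tag{6.3}$$

Put $\bar\nu=E_0\nu$. Jensen's inequality gives $|\bar\nu-m|^2\le2(a+1)r_*/\lambda$, and also

$$\frac{p_Y(s,\nu)}{p_m(s,\nu)}=\frac{e^{2\lambda\langle\varepsilon,\nu\rangle}}{\sum p_m(s',\nu')e^{2\lambda\langle\varepsilon,\nu'\rangle}}\le e^{2\lambda\langle\varepsilon,\nu-\bar\nu\rangle}.$$

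Choose $\lambda=\gamma/(128\bar\sigma^2(a+1))$. Using (C1), then $|\nu-\bar\nu|^2\le2|\nu-m|^2+2|\bar\nu-m|^2$, and then Jensen's inequality with (6.3), we get

$$E_0(p_Y/p_m)^2\le E_0e^{8\lambda^2\bar\sigma^2|\nu-\bar\nu|^2}\le e^{64\lambda\bar\sigma^2(a+1)r_*}=e^{\gamma r_*/2}.$$

The remaining randomization will depend on the pilot alone. So, for every event $F$, the Cauchy–Schwarz inequality yields

$$P(F)\le e^{\gamma r_*/4}P_0(F)^{1/2}.\tag{6.4}$$

*The lists.* For each level $r$ put $\rho_r=\sqrt{2(a+2)r/\lambda}$. Divide $\mathcal A(r)$ into at most $\bar\sigma^2r+1$ classes according to the integer part of $v(A)$. For a class $\mathcal C$ write $\tau=\tau(\mathcal C,\gamma)$. By scaling, there is a distribution on $\mathcal C$ that serves each point of

$$\{u\in B(\nu,\rho_r):\beta_{\mathcal C}(u)\le\sqrt r\}$$

within $2\gamma\rho_r$ with probability at least $1/\tau$. Make $\lceil r\tau\rceil$ independent draws from it. Let $\mathcal L_r$ collect the draws from all classes. By (4.1) it has at most $Ce^{2\gamma^2r}$ members.

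By (6.3), $P_0(|\nu-m|>\rho_{r_*})\le e^{-r_*}$. When $|\nu-m|\le\rho_{r_*}$, consider the class at level $r_*$ that contains a minimizer $A_*$ of $V$. The chance that none of its draws serves $m$ is at most $e^{-r_*}$. Thus, outside an event of $P_0$-probability $2e^{-r_*}$, some $A^\circ\in\mathcal L_{r_*}$ satisfies

$$V(A^\circ)\le\big(b_{A_*}(m)+2\gamma\rho_{r_*}\big)^2+v(A_*)+1\le(1+C\sqrt\gamma)V^*.\tag{6.5}$$

*The choice.* Under $P_0$ the lists are independent of $\varepsilon$. Apply Lemma 4.3 to each $A\in\mathcal L_r$ with $x=\gamma(r+r_*)$. The exceptional probabilities add up to at most

$$C\sum_re^{2\gamma^2r-\gamma(r+r_*)}\le Ce^{-\gamma r_*}.$$

Recall that $r_*\le2V(A)$. Outside the exceptional event we therefore have, for all levels $r$ and all $A\in\mathcal L_r$,

$$|L(A)-V(A)|+\big|U(A)-|\varepsilon|^2-V(A)\big|\le\delta(V(A)+r),\tag{6.6}$$

where $\delta$ is a constant multiple of $\sqrt\gamma$. Take $\gamma_0$ so small that $\delta\le1/2$.

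Let $(\hat r,\hat A)$ minimize $U(A)+2\delta r$ over all levels $r$ and $A\in\mathcal L_r$. From (6.5) and (6.6),

$$(1-\delta)V(\hat A)+\delta\hat r\le(1+\delta)V(A^\circ)+3\delta r_*\le(1+C\sqrt\gamma)V^*.$$

This is the bound on $V(\hat A)$. Since $V(\hat A)\ge V^*$, it also gives $\hat r\le CV^*$, and (6.6) then bounds $|L(\hat A)-V(\hat A)|$. These conclusions fail with $P_0$-probability at most $Ce^{-\gamma r_*}$, so (6.4) finishes the proof. □

PROOF OF LEMMA 4.6. Write $M_0=M_0(r,\gamma)$, and let $\Omega$ be the union of the ranges of all $P\in\mathcal A(r)$. By Lemma 4.4 and (4.2), Lemma 4.5 applies with $\rho_0=0$. Hence $\Omega\cap B(\mu,1)$ is covered by $(2/s)^{Cr}$ balls of radius $s$, for every $\mu$ and $0<s\le1$.

Suppose that a set $\Gamma$ lies in the union of at most $e^{Cr}$ images of $\Omega\cap B(\mu,1)$ under 1-Lipschitz maps. If $\operatorname{rad}\Gamma\le s\le1$, then (G1) gives

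$$w(\Gamma)\le Cs\sqrt{r\log(2/s)}.\tag{6.7}$$

*Step* 1. Divide $G_\mu$ into at most $2/\gamma$ groups, in each of which $|g|^2$ varies by at most $\gamma$. In one group take vectors $g_j=\mu-P_j\mu$ at mutual distances greater than $\sqrt{5\gamma}$. The points $u_j=P_j\mu$ are within distance 2 of one another.

The vector $g_i$ has length at most 1, is orthogonal to the range of $P_i$, and satisfies $\langle g_i,\mu\rangle=|g_i|^2$. Therefore, for $i\ne j$,

$$b_{P_i}(u_j)\ge\langle g_i,u_j\rangle=\tfrac12\big(|g_i-g_j|^2+|g_i|^2-|g_j|^2\big)\ge2\gamma.$$

Taking $m_j=u_j/2$ in (2.1) shows that there are at most $M_0$ such vectors.

Thus $G_\mu$ has a $\sqrt{5\gamma}$-net $G'\subset G_\mu$ with at most $2M_0/\gamma\le e^{C\gamma^2r}$ points. By (G3), $w(G')\le C\gamma\sqrt r$. Applying (6.7) to the differences between the points of $G_\mu$ and their nearest points in $G'$, we obtain

$$w(G_\mu)\le C\sqrt{\gamma r\log(1/\gamma)}\le C\omega^2\sqrt r.$$

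This is (i).

*Step* 2. We claim that every nonempty $\mathcal C\subset\mathcal A(r)$ has a subset $\mathcal C'$ of size at most $e^{C\gamma^2r}$ such that

$$\min_{Q\in\mathcal C'}|u-Qu|\le4\gamma\quad\text{whenever }|u|\le1\text{ and }u=Pu\text{ for some }P\in\mathcal C.\tag{6.8}$$

Take a maximal set of such vectors $u$ with mutual distances greater than $2\gamma$. It has $J\le(2/\gamma)^{Cr}$ points. By Lemma 4.4, the range of some $Q\in\mathcal C$ is within $2\gamma$ of a fraction at least $1/(2M_0)$ of them. Remove these points and repeat. None remains after $1+2M_0\log J\le e^{C\gamma^2r}$ rounds, and the chosen $Q$ satisfy (6.8).

*Step* 3. Apply Step 2 separately to the projections of each rank in $\mathcal A(r)$, and let $\mathcal Q$ be the union of the resulting sets. It has at most $e^{C\gamma^2r}$ members.

Fix $P\in\mathcal A(r)$, and let $Q$ run through the members of $\mathcal Q$ of the same rank. By (6.8), $\min_Q|(I-Q)P\xi|\le4\gamma|P\xi|$. Taking expectations and using both parts of (G3),

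$$\min_Q\|(I-Q)P\|_F\le4\gamma\sqrt r+1+\sqrt{2\log(2\operatorname{card}\mathcal Q)}\le C\gamma\sqrt r.$$

Let $Q_P$ attain this minimum. Because the ranks are equal,

$$\|(I-Q_P)P\|_F^2=\|(I-P)Q_P\|_F^2=\tfrac12\|P-Q_P\|_F^2\le C\gamma^2r.\tag{6.9}$$

*Step* 4. Fix $Q$ such that $\mathcal C=\{P:Q_P=Q\}$ is nonempty. For $P\in\mathcal C$ write

$$P-Q=P(I-Q)-(I-P)Q.$$

For the first term, $|P(I-Q)\xi|$ is the maximum of $\langle\xi,(I-Q)u\rangle$ over $u=Pu$ with $|u|\le1$. Split $u$ as $Ru+(u-Ru)$, where $R\in\mathcal C'$ is given by (6.8). Then

$$\max_{P\in\mathcal C}|P(I-Q)\xi|\le\max_{R\in\mathcal C'}|R(I-Q)\xi|+\sup_{g\in\Gamma}|\langle\xi,g\rangle|.$$

Here $\Gamma$ consists of the vectors $(I-Q)(I-R)u$ that arise, so $\operatorname{rad}\Gamma\le4\gamma$. By (6.9), (G3) and (6.7), the expectation of the right side is at most $C\gamma\sqrt{r\log(1/\gamma)}$.

For the second term put $B_P=Q(I-P)Q$. Then $|(I-P)Q\xi|^2=\xi'B_P\xi$, and $\operatorname{tr}B_P\le C\gamma^2r$ by (6.9). Let $\tilde\xi$ be an independent copy of $\xi$, and let $\xi_\pm=(\xi\pm\tilde\xi)/\sqrt2$. By Jensen's inequality, as in the usual Gaussian decoupling,

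$$E\max_{P\in\mathcal C}(\xi'B_P\xi-\operatorname{tr}B_P)\le E\max_{P\in\mathcal C}(\xi'B_P\xi-\tilde\xi'B_P\tilde\xi)=2E\max_{P\in\mathcal C}\xi_+'B_P\xi_-.$$

Condition on $\xi_-$, which is independent of $\xi_+$, and put $\mu=Q\xi_-$. Then

$$\xi_+'B_P\xi_-=\langle\xi_+,Q(\mu-P\mu)\rangle,\qquad|\mu-P\mu|\le|\mu|.$$

Projecting a set does not increase $w$. So part (i), after scaling, bounds the conditional expectation of the maximum by $C\omega^2\sqrt r\,|\mu|$. Since $E|\mu|\le\sqrt r$, we get $E\max_{P\in\mathcal C}|(I-P)Q\xi|^2\le C\omega^2r$.

Together these give $E\max_{P\in\mathcal C}|(P-Q)\xi|\le C\omega\sqrt r$. The maximum is a 1-Lipschitz function of $\xi$, so (G3) applied over $Q\in\mathcal Q$ proves (ii). □

PROOF OF THEOREM 4.2. Fix $r\ge V^*$ and put

$$Z_1=\max_{P\in\mathcal A(r)}|\varepsilon'P\varepsilon-v(P)|,\qquad Z_2=\max_{P\in\mathcal A(r)}\Big|\sum_iP_{ii}(\varepsilon_i^2-\sigma_i^2)\Big|,$$

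$$Z_3=\max\{|\langle\varepsilon,m-Pm\rangle|:P\in\mathcal A(r),\ b_P(m)^2\le r\}.$$

Take $\mathcal Q$ from Lemma 4.6 and let $x\ge1$. Apply (4.4) to the set $\{(P-Q_P)u:P\in\mathcal A(r),\ |u|\le1\}$. Apply (4.3) to each $Q\in\mathcal Q$, with $x+\log\operatorname{card}\mathcal Q$ in place of $x$. With probability at least $1-4e^{-x}$,

$$\max_P|(P-Q_P)\varepsilon|\le C(\omega\sqrt r+\sqrt x),\qquad\max_{Q\in\mathcal Q}|\varepsilon'Q\varepsilon-v(Q)|\le C(\gamma r+\sqrt{rx}+x).$$

In particular $|Q\varepsilon|\le C(\sqrt r+\sqrt x)$ on $\mathcal Q$. Also $|v(P)-v(Q_P)|\le C\sqrt r\,\|P-Q_P\|_F\le C\gamma r$. It follows that $Z_1\le C(\omega r+\sqrt{rx}+x)$ on this event. Integrating the tail bound gives

$$(EZ_1^p)^{1/p}\le C\omega r\qquad\text{for }p=\gamma r.\tag{6.10}$$

Multiply the errors by independent random signs. The new errors satisfy (C1) with the same variances, and averaging their quadratic form over the signs leaves $\sum_iP_{ii}\varepsilon_i^2$. By Jensen's inequality, (6.10) therefore holds for $Z_2$ as well.

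Use Markov's inequality for $Z_1$ and $Z_2$. For $Z_3$ use (4.4) and Lemma 4.6(i) with $\mu=m/\sqrt r$. We find that $Z_1+Z_2+Z_3\le C\omega r$ outside an event of probability $4e^{-\gamma r}$.

Now take the union of these events over $r=V^*,2V^*,4V^*,\dots$. For each $P$ use the smallest such $r$ with $r\ge V(P)$. With probability at least $1-Ce^{-\gamma V^*}$, for every $P$,

$$|\varepsilon'P\varepsilon-v(P)|+\Big|\sum_iP_{ii}(\varepsilon_i^2-\sigma_i^2)\Big|+|\langle\varepsilon,m-Pm\rangle|\le C\omega V(P).\tag{6.11}$$

For a projection, $P'g=0$ and $B=P$ in (6.1). So (6.11) gives the first assertion.

For the second, write $\hat\varepsilon=Y-PY=\varepsilon+(m-PY)$. Then $T(P)-U(P)=2\sum_iP_{ii}(\hat\varepsilon_i^2-\sigma_i^2)$. By the Cauchy–Schwarz inequality and (6.11),

$$\Big|\sum_iP_{ii}(\hat\varepsilon_i^2-\varepsilon_i^2)\Big|\le hL(P)+2\Big(hL(P)\sum_iP_{ii}\varepsilon_i^2\Big)^{1/2}\le C\sqrt h\,V(P).$$

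The middle term of (6.11) accounts for the rest. □

PROOF OF THEOREM 2.1. Assume (R) and fix $\gamma\le\gamma_0$. For $r\ge\gamma r_n$ we have $\log M(r,\gamma)\le\log M(r/\gamma,\gamma)=o(r)$, uniformly. So, for large $n$,

$$2rM(r,\gamma)\le e^{\gamma^2r}\quad\text{for all }r\ge r_0=\gamma r_n.\tag{6.12}$$

This remains true if $\gamma=\gamma_n\to0$ slowly enough, and we may also require $\gamma_nr_n\to\infty$. Inequality (6.12) passes to subfamilies, and by Lemma 4.4 it implies (4.1). Theorem 4.1 now gives sufficiency.

For the converse, note that for normal errors satisfying (C1), the Cauchy–Schwarz inequality gives

$$P_u(F)^2\le e^{|u-u'|^2}P_{u'}(F)\tag{6.13}$$

for any event $F$ and any regression vectors $u$ and $u'$.

Suppose that (R) fails. There are then $\gamma,\kappa\in(0,1]$ and, along a subsequence, numbers $r\ge r_n$ and $\gamma$-rivals $A_1,\dots,A_M\in\mathcal A(r)$ with $M\ge e^{\kappa r}$. Below, $c>0$ may depend on $\gamma$, $\kappa$ and $K$.

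We first arrange that the minimal risk is of order $r$. Each $b_A$ is $(K+1)$-Lipschitz. Adding the inequalities in (2.1) for $(i,j)$ and $(j,i)$ gives $|m_i-m_j|\ge\gamma/(K+1)$. A volume bound then shows that $n\ge cr$.

If $d(A_j)>n/4$, then $v(A_j)\ge cr$. Otherwise there is a unit vector $z$ with $|A_jz|\le1/2$, so that $b_{A_j}(z)\ge1/2$. With $s=\gamma/(4K+4)$, one of the vectors $m_j\pm sz$ has $b_{A_j}\ge s/2$, and we replace $m_j$ by it. After these changes,

$$|m_i-m_j|\le2,\qquad b_{A_j}(m_j)\le2,\qquad b_{A_i}(m_j)\ge b_{A_j}(m_j)+\gamma/2\quad(i\ne j).$$

Keep a subfamily of $M'\ge M/(\bar\sigma^2r+1)$ rivals whose values $v(A_j)$ have the same integer part, and renumber them. Put $t^2=\kappa r/8$. For large $n$, when $m=tm_j$,

$$cr\le V(A_j)\le Cr,\qquad V(A_i)-V(A_j)\ge t^2\gamma^2/4-1\ge cr\quad(i\ne j).\tag{6.14}$$

A risk optimal rule for this subfamily must therefore have $P_{tm_j}(\hat A=A_j)\ge1/2$ for all $j$, once $n$ is large. But then (6.13) gives

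$$1=\sum_jP_{tm_1}(\hat A=A_j)\ge\tfrac14M'e^{-\kappa r/2}\to\infty,$$

which is impossible. □

PROOF OF THEOREM 2.2. Since $M_0\le M$, (ii) implies (i). Given (i), the argument for (6.12) yields (4.2) on every subfamily, with $\gamma_n\to0$ and $r_0=\gamma_nr_n\to\infty$. Theorem 4.2 then gives (v), and also (vi) if $h\to0$. Clearly (v) implies (iii) and (iv), and (vi) implies (iii). By Theorem 2.1, (iii) implies (ii).

It remains to derive (ii) from (iv). If (R) fails, take the subfamily $P_1,\dots,P_{M'}$ of (6.14). Its members have a common rank $d\le r$, and $L(P_i)-V(P_i)=|P_i\varepsilon|^2-d$. Pass to a subsequence along which $d/r$ converges.

If the limit is zero, then $L(P_i)\ge V(P_i)-o(r)$ for all $i$. If it is positive, apply (iv) at $m=0$. There the minimizer of $U$ maximizes $|P_i\varepsilon|^2=L(P_i)$, so the ratio of the largest to the smallest $|P_i\varepsilon|^2$ tends to 1 in probability. Since $|P_1\varepsilon|^2=d+o_p(r)$, they are all $d+o_p(r)$, uniformly.

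In both cases $\min_i\{L(P_i)-V(P_i)\}\ge-o_p(r)$, while $L(P_j)=V(P_j)+o_p(r)$ for any nonrandom $j$. By (6.14), a loss optimal rule selects $P_j$ under $m=tm_j$ with probability tending to 1, uniformly in $j$. This was just shown to be impossible. □

PROOF OF THEOREM 2.3. With $r_0=r_n$, each class in (4.1) is either $\mathcal A$ or empty. So the stated condition gives (4.1) for some $\gamma_n\to0$ with $\gamma_nr_n\to\infty$, and Theorem 4.1 applies.

Conversely, let $\hat A$ be risk optimal. Fix $\gamma,\kappa>0$ and put $t^2=\kappa r_n$. Let $G$ be as in the definition of $\tau$, and fix $u_0\in G$. For $u\in G$ and $m=tu$ we have $r_n\le V^*\le(1+\kappa)r_n$. An estimate that does not serve $u$ within $\gamma$ has risk at least $V^*+\kappa\gamma^2r_n$.

Hence, for large $n$ and uniformly in $G$ and $u$, the rule serves $u$ with $P_{tu}$-probability at least $1/2$. By (6.13), it does so with $P_{tu_0}$-probability at least $e^{-\kappa r_n}/4$. Thus $\tau(\mathcal A,\gamma)\le4e^{\kappa r_n}$, and $\kappa$ was arbitrary. □

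**7. Proofs for the applications.**

PROOF OF THEOREM 3.1. Let $\pi$ be the projection onto the orthogonal complement of $S_0$ in $S_1$. For points counted by $M_0$ and $i\ne j$,

$$\gamma\le b_{P_i}(m_j)\le|\pi m_j-\pi m_i|\le1.$$

A volume bound gives $M_0(r,\gamma)\le(1+2/\gamma)^q$, so $q=o(k)$ is sufficient.

Conversely, for large $q$ the range of $\pi$ contains $e^{cq}$ unit vectors $u_j$ with $|\langle u_i,u_j\rangle|\le1/2$ for $i\neq j$, where $c>0$ is absolute. The models $S_0+\operatorname{span}(u_j)$, with $m_j=u_j/2$, give $\log M_0(k+1,1/4)\ge cq$. □

PROOF OF THEOREM 3.2. Here $h\le N/n\to0$, and all dimensions lie between $k$ and $2k$. By Theorems 2.1 and 2.2 it is enough to decide when $(\mathrm R_0)$ holds. We may work in $R^N$, with one coordinate for each block.

*The case $j\ge2$.* There are at most $(eN/j)^j$ models, which proves sufficiency.

For necessity, take $k\lfloor\ell/2\rfloor$ disjoint pairs of adjacent blocks, each pair inside a cell. Put $s=\lfloor j/2\rfloor$, and form $s$ disjoint groups of $g=\lfloor k\lfloor\ell/2\rfloor/s\rfloor\ge2$ pairs. A word chooses one pair from each group. By the Gilbert–Varshamov bound there are $\exp(cs\log g)$ words, any two of which differ in at least $s/4$ places.

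To a word attach the vector equal to $(2s)^{-1/2}$ on the first block of each chosen pair and zero elsewhere. Attach also the model whose added breakpoints isolate those blocks. The vectors are within distance 1 of one another, and each lies in its own model. A pair chosen by one word but not by another is not split by the second model. It therefore contributes at least $1/(4s)$ to the squared distance from the first vector to that model. Consequently

$$\log M_0(2k,1/4)\ge cs\log g\ge c'j\log(eN/j).$$

*The case $j=1$.* The base model is contained in all the others, so it has no rival. Every other model adds to it a unit vector $u_a$, the centered step at position $a\in\{1,\dots,\ell-1\}$ of one cell. Steps in different cells are orthogonal. Within a cell,

$$\langle u_a,u_b\rangle=e^{-|s_a-s_b|},\qquad s_a=\tfrac12\log\frac a{\ell-a}.$$

Taking $a=1,2,4,\dots$ in every cell, with the points $u_a/2$, gives $M_0(2k,1/4)\ge k\log_2\ell$.

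For an upper bound, take any points counted by $M_0$ and project out the base model. They become $t_au_a$, with

$$\gamma^2\le t_a^2\big(1-\langle u_a,u_b\rangle^2\big)\le1\qquad(a\ne b).$$

Let $t=\max|t_a|$. Within a cell the numbers $s_a$ are at least $\gamma^2/(2t^2)$ apart. If $t\le2$, each cell therefore contributes at most $1+8\gamma^{-2}\log\ell$ points. If $t>2$, the right inequality puts all the steps in one cell, with all $s_b$ in an interval of length $2/t^2$. There are then at most $1+4\gamma^{-2}$ points.

Thus $M_0(r,\gamma)\le Ck\gamma^{-2}\log\ell$. So $(\mathrm R_0)$ holds exactly when $\log(k\log\ell)=o(k)$, that is, when $\log\log N=o(k)$. □
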